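# Short proofs of optimality conditions with lower and upper Ginchev derivatives for polyhedral ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Rahmo, Stasiak and Studniarski (Optim Lett 8, 2014) obtained two higher-order optimality theorems for multiobjective problems ordered by a polyhedral cone. One gives necessary conditions for weakly local Pareto minimizers. The other gives sufficient conditions for strict local Pareto minimizers of order $\nu$ when the domain is finite-dimensional. We prove both, at full strength, directly from the definitions. The first follows by intersecting finitely many neighborhoods of a direction, and the second from one inequality and the compactness of the unit sphere.

**Keywords** Multiobjective optimization · Ginchev derivatives · Strict Pareto minimizer · Polyhedral cone

## 1 Introduction

The directional derivatives of Ginchev [2] yield optimality conditions of arbitrary order for functions that need not be continuous. They have been applied to vector problems in three ways (our account of the first two follows [9]):

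1. Through scalar functions, either a scalarization or the coordinates of the objective; see [3, 8].
2. Through vector derivatives of Hadamard type, whose existence as limits has to be assumed; see [3, 7, 8].
3. Through the lower and upper limits of vector functions from [10], when the ordering cone is polyhedral. This is the approach of Rahmo, Stasiak and Studniarski [9]. Related conditions for polyhedral cones, with other derivatives, appear in [11].

This note simplifies the proofs of the two main results of [9]. The original proofs, which are the only ones we know for these statements, follow a sequence of feasible points. For the necessary conditions, they use a description of the interior of the cone [9, Proposition 5] to attach a defining inequality to each point. They then make this choice constant along a subsequence and estimate upper limits, first in order zero and then in order $\nu$. For the sufficient conditions, they start from a sequential characterization of strict minimizers [6, Proposition 3.4], extract a limit direction, and carry an auxiliary sequence of cone elements through estimates of lower limits.

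We start instead from the fact that a strict sign of a derivative gives an inequality on a whole neighborhood of the direction. In the necessary conditions, all the defining inequalities can then be used together, so none has to be selected, and one argument covers every order. In the sufficient conditions, a single defining inequality gives the growth estimate for all cone elements at once. The two auxiliary propositions, the subsequences and the limit estimates are not needed, and no scalarization theorem takes their place.

The underlying ideas have precedents. The incompatibility of descent, interior and tangent directions at a minimizer goes back to Dubovitskii and Milyutin [1]. Ivanov [5, Theorem 3.3] uses a finite covering of the sphere to obtain strict minimality, without a prescribed order, in unconstrained scalar problems. Scalar minimizers of order $\nu$ were characterized by Studniarski [12]; see also [5, Theorem 5.1], where the proof is sequential. For the positive orthant, the passage from growth of one coordinate to strict Pareto minimality appears in [4, Proposition 4]. Our contribution is the short derivation of the theorems of [9] from these ideas.

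Sections 2 and 3 contain the definitions. The necessary conditions are proved in Sect. 4 and the sufficient conditions in Sect. 5.

## 2 Lower and upper limits along a direction

Let $X\neq\{0\}$ be a real normed space and fix $\bar x\in X$. Open balls are denoted by $B(\cdot,\cdot)$. Given $y\in X$, we say that a property of pairs $(t,u)$ holds *eventually* (in the direction $y$) if, for some $\delta>0$, it holds for all $t\in(0,\delta)$ and $u\in B(y,\delta)$. Finitely many properties that hold eventually also hold eventually together.

The *contingent cone* $K(M,\bar x)$ of a set $M\subset X$ consists of those $y$ for which there are pairs $(t,u)$ arbitrarily close to $(0,y)$ with $t>0$ and $\bar x+tu\in M$. In other words,

$$y\notin K(M,\bar x)\iff \bar x+tu\notin M\ \text{ eventually}.\tag{1}$$

Put $\bar{\mathbb R}=[-\infty,\infty]$. The relations $\le$ and $<$ in $\bar{\mathbb R}^p$ are componentwise. Thus $z\not<0$ means that some component of $z$ is nonnegative, and $z\not\le0$ means that some component is positive. For $\varphi$ with values in $\mathbb R^p$, set

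$$\liminf_{(t,u)\to(0^+,y)}\varphi(t,u):=\sup_{\delta>0}\ \inf_{t\in(0,\delta),\ u\in B(y,\delta)}\varphi(t,u),$$

and define the upper limit by interchanging $\sup$ and $\inf$. A vector bounds a set exactly when it does so in each coordinate, so these operations are performed coordinate by coordinate.

## 3 Multiobjective optimization

Let $A$ be a real $p\times m$ matrix and let

$$Q:=\{z\in\mathbb R^m: Az\ge0\}.$$

Let $D$ be a convex cone in a real normed space $Y$, let $C\subset X$, and let $f:X\to\mathbb R^m$ and $g:X\to Y$ be arbitrary mappings. The problem is to minimize $f$, with respect to $Q$, on

$$S:=\{x\in C:-g(x)\in D\}.$$

**Definition 1** [6, 9] A point $\bar x\in S$ is

(a) a *weakly local Pareto minimizer* if it has a neighborhood $U$ such that

$$f(x)-f(\bar x)\notin-\operatorname{int}Q\quad\text{for all }x\in S\cap U;\tag{2}$$

(b) a *strict local Pareto minimizer of order* $\nu$, where $\nu$ is a positive integer, if it has a neighborhood $U$ such that, for some $\alpha>0$,

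$$\|f(x)+q-f(\bar x)\|\ge\alpha\|x-\bar x\|^\nu\quad\text{for all }x\in (S\cap U)\setminus\{\bar x\},\ q\in Q.\tag{3}$$

Inequality (3) says that $f(x)+Q$ does not meet $B(f(\bar x),\alpha\|x-\bar x\|^\nu)$. We use the Euclidean norm on $\mathbb R^m$; another norm would only change $\alpha$.

The *lower Ginchev derivatives* of [9] are defined recursively, for $k=0,1,\dots$, by

$$f_-^{(k)}(\bar x;y):=\liminf_{(t,u)\to(0^+,y)}\frac{k!}{t^k}\Big(Af(\bar x+tu)-\sum_{j=0}^{k-1}\frac{t^j}{j!}f_-^{(j)}(\bar x;y)\Big),\tag{4}$$

provided that those of smaller order are finite. The *upper* derivatives $f_+^{(k)}(\bar x;y)$ are defined by the same recursion with upper limits. Put

$$\Delta_k(t,u):=\frac{k!}{t^k}A\big(f(\bar x+tu)-f(\bar x)\big).$$

If $k\ge1$, the derivative of order zero equals $Af(\bar x)$, and those of orders $1,\dots,k-1$ vanish, then the expression under the limit in (4) is just $\Delta_k$. The same holds for upper derivatives.

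For the constraint we use the notation

$$dg(\bar x;y):=\lim_{(t,u)\to(0^+,y)}\frac{g(\bar x+tu)-g(\bar x)}{t},\qquad D_{g(\bar x)}:=\operatorname{cl}\operatorname{cone}(D+g(\bar x)).$$

**Remark 1** In [9], $C$ and $D$ are closed, $g$ is continuous, and $Q$ is pointed with nonempty interior. For the necessary conditions, $A$ is also assumed to have no zero rows. We use none of these assumptions. Moreover, the conditions $f_\pm^{(j)}(\bar x;y)=0$ are printed there with $j$ starting at $0$. We require them only from $j=1$, as is evidently intended, and this covers the printed version too. Hence Theorems 1 and 2 below contain Theorems 1 and 2 of [9].

## 4 Necessary optimality conditions

**Theorem 1** *Let $\bar x$ be a weakly local Pareto minimizer. Let $y\in K(C,\bar x)$ be such that $dg(\bar x;y)$ exists and $-dg(\bar x;y)\in\operatorname{int}D$. Then:*

(i) $f_+^{(0)}(\bar x;y)-Af(\bar x)\not<0$.

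(ii) *If $\nu\ge1$, $f_+^{(0)}(\bar x;y)=Af(\bar x)$ and $f_+^{(j)}(\bar x;y)=0$ for $1\le j<\nu$, then $f_+^{(\nu)}(\bar x;y)\not<0$.*

*Proof* Take $U$ as in (2) and write $x=\bar x+tu$. If (i) or (ii) fails, then $\limsup\Delta_k<0$ for $k=0$ or $k=\nu$, respectively. Since also $-dg(\bar x;y)\in\operatorname{int}D$, we have eventually

$$x\in U,\qquad A\big(f(\bar x)-f(x)\big)>0,\qquad \frac{g(\bar x)-g(x)}{t}\in D.$$

By (1), some $x$ with these three properties lies in $C$. It is feasible, because $-g(x)\in-g(\bar x)+tD\subset D+D\subset D$. But $f(\bar x)-f(x)$ belongs to $\{z:Az>0\}$, an open subset of $Q$. This contradicts (2). $\square$

**Remark 2** The proof only needs each component of $A(f(x)-f(\bar x))$ to be eventually negative, so the order may vary with the row. For a row $a^T$ of $A$, consider the successive upper Ginchev derivatives of the scalar function $a^T(f-f(\bar x))$ at $\bar x$ in the direction $y$. Under the hypotheses of Theorem 1, there must be a row for which either all of them vanish or the first nonzero one is positive.

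The following example shows that this is a stronger conclusion.

**Example 1** Let $X=Y=C=\mathbb R$, $D=\mathbb R_+$, $g(x)=-x$, $f(x)=(-x,-x^2)^T$ and $\bar x=0$, and let $A$ be the identity matrix. The directions admitted in Theorem 1 are $y>0$. For these, $f_+^{(0)}(0;y)=0$ and $f_+^{(1)}(0;y)=(-y,0)^T$. Thus (i) holds, and (ii) holds for every $\nu$, vacuously when $\nu\ge2$. However, the two scalar sequences of derivatives begin with $0,-y$ and with $0,0,-2y^2$. Remark 2 therefore detects that $0$ is not a weakly local Pareto minimizer.

## 5 Sufficient optimality conditions

**Theorem 2** *Let $\dim X<\infty$, let $\bar x\in S$, and let $\nu$ be a positive integer. Suppose that $dg(\bar x;y)$ exists for every $y\in K(C,\bar x)\setminus\{0\}$. Suppose also that, for each such $y$ with $-dg(\bar x;y)\in D_{g(\bar x)}$, there is $k\in\{1,\dots,\nu\}$, possibly depending on $y$, for which*

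$$f_-^{(0)}(\bar x;y)=Af(\bar x),\qquad f_-^{(j)}(\bar x;y)=0\ \ (1\le j<k),\qquad f_-^{(k)}(\bar x;y)\not\le0.\tag{$A_k$}$$

*Then $\bar x$ is a strict local Pareto minimizer of order $\nu$.*

*Proof* Write $x=\bar x+tu$. We claim that for each unit vector $y$ there is $\delta_y>0$ such that

$$\|f(x)+q-f(\bar x)\|\ge\delta_y t^\nu\quad\text{whenever } 0<t<\delta_y,\ u\in B(y,\delta_y),\ x\in S,\ q\in Q.\tag{5}$$

If $y\notin K(S,\bar x)$, then by (1) this is vacuous for small $\delta_y$.

Let $y\in K(S,\bar x)\subset K(C,\bar x)$. For $x\in S$, the quotient $(g(\bar x)-g(x))/t$ lies in the closed cone $D_{g(\bar x)}$, and hence so does its limit $-dg(\bar x;y)$. Thus some $(A_k)$ holds, and $\liminf\Delta_k$ has a positive component. For the corresponding row $a^T$ of $A$ and some $c>0$, we therefore have eventually, for all $q\in Q$,

$$c\,t^\nu\le c\,t^k\le a^T\big(f(x)-f(\bar x)\big)\le\|a\|\,\|f(x)+q-f(\bar x)\|.$$

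The last step uses $a^Tq\ge0$ and the Cauchy–Schwarz inequality. In particular $a\ne0$, and (5) holds with any sufficiently small $\delta_y\le c/\|a\|$.

Finitely many of the balls $B(y,\delta_y)$ cover the unit sphere. Let $\alpha$ be the least of their radii. For $x\in S$ with $0<\|x-\bar x\|<\alpha$, applying (5) to $t=\|x-\bar x\|$ and $u=(x-\bar x)/t$ gives (3). $\square$

Finite dimensionality is used only in the last paragraph of the proof. That step cannot be omitted, since the theorem fails in every infinite-dimensional normed space.

**Example 2** Let $\dim X=\infty$. By the Riesz lemma, there are unit vectors $e_1,e_2,\dots$ with $\|e_n-e_l\|\ge1/2$ for $n\ne l$. Take $C=X$, $Y=\mathbb R$, $D=\mathbb R_+$, $g=0$, $m=p=1$, $A=1$ and $\bar x=0$. Define

$$f(x):=\begin{cases}-1&\text{if }x=e_n/n\text{ for some }n,\\ \|x\|&\text{otherwise.}\end{cases}$$

Fix $y\neq0$. The equality $tu=e_n/n$ forces $e_n=u/\|u\|$ and $t\|u\|=1/n$. As $u$ ranges over a small ball around $y$, the first condition allows at most one $n$, and the second excludes that $n$ for small $t$. Hence $f(tu)=t\|u\|$ eventually, so that

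$$f_-^{(0)}(0;y)=0,\qquad f_-^{(1)}(0;y)=\|y\|>0.$$

Thus $(A_1)$ holds in every nonzero direction. Nevertheless, (3) fails for every $\nu$ and $\alpha$ at the points $x=e_n/n\to0$, with $q=1$.
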